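# A Short Proof of the Loss Improvement Bound for Entangled Training Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

A quantum model can learn a unitary operator from a single training sample if that sample is maximally entangled with a reference system. Mandl, Barzen, Bechtold, Leymann, and Stiliadou showed that this benefit comes with a flatter loss landscape. For $n$ qubits and equal initial loss, the best local improvement with a maximally entangled sample is an $\mathcal O(2^{-n/2})$ fraction of that with a separable sample. In this work, we give a short proof of their theorem for all admissible losses and radii. We compare the square roots of the fidelities, whose gains obey two linear bounds that differ only by the factor $\sqrt{8/2^n}$. One bound comes from a plane rotation and the other from the Cauchy–Schwarz inequality. The argument lowers the constant from $8$ to the asymptotically optimal $\sqrt8$ for $n\ge3$, and it also applies to non-maximally entangled samples.

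## 1 Introduction

In supervised learning of quantum operators, a model is adjusted until it reproduces the action of an unknown *target operator* on given training samples. Entangling the samples with a *reference system* can reduce the error on unseen inputs, known as the *risk* [2]. Such a guarantee is only useful if the optimizer can find a model of low training loss.

Mandl et al. [1] examined this requirement for models that can express every unitary operator. Their main result [1, Theorem 2] concerns the largest decrease of the loss within a ball around the current model. It states that this decrease is exponentially smaller for a maximally entangled sample than for a separable one.

Their proof, the only one we are aware of, first determines the distance to each level set of the separable loss. This step relies on an inequality of Tromborg and Waldenstrøm for the diagonals of unitary matrices [3]. A second computation bounds the corresponding distance for the entangled loss. Both results are then inverted to obtain the best loss in a ball. Lastly, the resulting quotient of sines is estimated in two cases, using inequalities of Kober and Jordan type.

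We show that none of these steps is needed. Our proof uses one explicit rotation, the concavity of the sine, and the Cauchy–Schwarz inequality. It treats all losses and radii at once and takes no result from [1].

Section 2 fixes the notation, and Section 3 explains the idea. Section 4 states the results, which are discussed in Section 5 and related to earlier work in Section 6. Section 7 concludes. The entire proof of the main theorem is Appendix A. Appendix B proves two supplements on which the theorem does not depend.

## 2 Background

This section collects the definitions, following the notation of [1].

### 2.1 Entangled Training Samples

Let $\mathcal H_X$ and the reference system $\mathcal H_R$ have dimension $d=2^n$ with $n\geq1$. A training sample is a unit vector with Schmidt decomposition
$$
|\alpha\rangle=\sum_{j=1}^d\sqrt{c_j}\,|x_j\rangle\otimes|y_j\rangle ,
$$
where $\{|x_j\rangle\}$ and $\{|y_j\rangle\}$ are orthonormal bases, $c_j\ge0$, and $\sum_jc_j=1$. We write $c_{\max}=\max_jc_j$. A *separable* sample $|\psi\rangle$ has $c_{\max}=1$, and a *maximally entangled* sample $|\Phi\rangle$ has $c_{\max}=1/d$. All other samples are *non-maximally entangled* (NME).

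### 2.2 Loss, Distance, and Improvement

For a target $U$ and a hypothesis $V$ in the unitary group $\mathcal U(d)$ of $\mathcal H_X$, the *overlap* and the *loss* are
$$
A_{U,\alpha}(V)=\bigl|\langle\alpha|U^\dagger V\otimes I|\alpha\rangle\bigr|,
\qquad
L_{U,\alpha}(V)=1-A_{U,\alpha}(V)^2 .
$$
Thus, the overlap is the square root of the fidelity. For a separable sample, the reference factor cancels, and we regard $|\psi\rangle$ as a vector in $\mathcal H_X$.

Distances and balls are given by the Frobenius norm up to a global phase:
$$
d_F'(V,W)=\min_{\rho\in\mathbb R}\|V-e^{i\rho}W\|_F,
\qquad
B(V,R)=\{W\in\mathcal U(d): d_F'(V,W)\le R\}.
$$
The *improvement* is the largest decrease of the loss in such a ball:
$$
\Lambda_\alpha(U,V,R)=L_{U,\alpha}(V)-\min_{W\in B(V,R)}L_{U,\alpha}(W)
=\max_{W\in B(V,R)}A_{U,\alpha}(W)^2-A_{U,\alpha}(V)^2. \tag{1}
$$

## 3 Motivation and Problem Statement

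The task is to bound $\Lambda_\Phi/\Lambda_\psi$ uniformly in the common initial loss $L$ and the radius $R$. A step of length $R$ moves the output for $|\Phi\rangle$ by only $R/\sqrt d$, so $\Lambda_\Phi\in\mathcal O(R/\sqrt d)$. This alone does not suffice, since $\Lambda_\psi$ can be much smaller than $R$. The separable landscape also flattens, both near $L=0$ and near $L=1$.

We therefore estimate the gain in overlap first. This gain is at least $R\sqrt{L/8}$ for the separable sample and at most $R\sqrt{L/d}$ for the maximally entangled one. The shared factor $\sqrt L$ accounts for the flattening near $L=0$. The flattening near $L=1$ comes from squaring the overlap, and we postpone this squaring to the last line of the proof.

## 4 Optimizing over Unitary Operators

As in [1], the model may be any element of $\mathcal U(d)$. Throughout this section, the target $U$ is arbitrary.

### 4.1 Overlap in a Local Neighborhood

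For the separable sample, a single good step is enough. We do not need to know the best one.

**Lemma 1.** *Let $|\psi\rangle$ be separable, $L_{U,\psi}(V)=L$, and $0<R\le\sqrt{4(1-\sqrt{1-L})}$. Then some $W\in B(V,R)$ satisfies*
$$
A_{U,\psi}(W)\ge\sqrt{1-L}+R\sqrt{L/8}.
$$

The opposite estimate has the same form and holds for every sample.

**Lemma 2.** *Let $|\alpha\rangle$ be any sample and $L_{U,\alpha}(V)=L>0$. Then every $W\in B(V,R)$ satisfies*
$$
A_{U,\alpha}(W)\le\sqrt{1-L}+R\sqrt{L\,c_{\max}}.
$$

### 4.2 Improvement in a Local Neighborhood

Inserting the two lemmas into Equation (1) gives the main theorem of [1] with an explicit constant.

**Theorem 1.** *Let $|\psi\rangle$ be separable and $|\Phi\rangle$ maximally entangled. Suppose that $V_\psi,V_\Phi\in\mathcal U(d)$ satisfy $L_{U,\psi}(V_\psi)=L_{U,\Phi}(V_\Phi)=L$, and let $0<R\le\sqrt{4(1-\sqrt{1-L})}$. Then*
$$
\frac{\Lambda_\Phi(U,V_\Phi,R)}{\Lambda_\psi(U,V_\psi,R)}
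\le\max\left\{\sqrt{\frac8d},\ \frac8d\right\}
\in\mathcal O\!\left(\frac1{2^{n/2}}\right). \tag{2}
$$

Appendix A proves both lemmas and the theorem.

The hypotheses are exactly those of [1, Theorem 2]. For every $n$, the bound is smaller than the value $8/\sqrt d$ reached in the original proof. For $n\ge3$, it equals $\sqrt8/\sqrt d$, and no smaller constant can replace $\sqrt8$:

**Proposition 1.** *For each $n$, the supremum of the ratio in Equation (2) over all instances of Theorem 1 is at least $\sqrt{8/d}-2/d$.*

Appendix B gives instances that approach this value.

### 4.3 Distance to a Global Minimum

The rotation behind Lemma 1 also covers the companion result [1, Theorem 1]. Let $D_\alpha$ be the distance from $V$ to the nearest operator of zero loss for $|\alpha\rangle$.

**Proposition 2.** *If $L=L_{U,\Phi}(V)>0$, then*
$$
\frac{D_\psi}{D_\Phi}\le\min\left\{1,\ \frac{2}{\sqrt{dL}}\right\}.
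$$
*Conversely, for $d\ge4$ and each $L\in[4/d,1]$, there is an instance with $D_\psi/D_\Phi\ge1/\sqrt{dL}$.*

The proof is also in Appendix B.

The bound by $1$ is part (i) of [1, Theorem 1]. The second bound shows that $L\ge1/\mathrm{poly}(n)$ forces $D_\psi/D_\Phi\le\mathrm{poly}(n)\,2^{-n/2}$, and that $D_\psi/D_\Phi\ge1/\mathrm{poly}(n)$ forces $L\le\mathrm{poly}(n)\,2^{-n}$.

Parts (ii) and (iii) in [1] state these two conclusions without the polynomial factors. The converse above, applied with $L=1/n^2$ and with $L=n^2/d$ for $n\ge8$, shows that the factors are necessary. This correction does not affect the exponential separation described there.

## 5 Discussion

### 5.1 Scope of the Simplification

A bound on $\Lambda_\Phi/\Lambda_\psi$ needs only a lower bound on the denominator. Hence, the optimality of the rotation, and with it the inequality from [3], can be left out. Furthermore, our two overlap gains are exactly proportional, so their quotient involves no trigonometric function. This removes the comparison of sines and its case distinction. In exchange, we do not recover the exact optimal values in [1, Lemmas 1 and 2], which remain of independent interest.

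### 5.2 NME States

NME samples are treated numerically in [1]. Since Lemma 2 holds for all samples, the proof of Theorem 1 applies to them with $c_{\max}$ in place of $1/d$. Under the same conditions on $L$ and $R$,
$$
\frac{\Lambda_\alpha(U,V_\alpha,R)}{\Lambda_\psi(U,V_\psi,R)}\le\max\left\{\sqrt{8c_{\max}},\ 8c_{\max}\right\}.
$$
Thus, a large min-entropy $-\ln c_{\max}$ suffices to suppress the improvement. This is consistent with the experiments in [1], where the improvement followed the entanglement entropy more closely than the Schmidt rank.

## 6 Related Work

The closest work is that of Mandl et al. [1], to whom the setting and the $\mathcal O(2^{-n/2})$ statement are due. Two of our ingredients also appear there. The plane rotation is the operator constructed for their Lemma 1, and their distance bounds combine an orthogonal decomposition with the Cauchy–Schwarz inequality. They decompose the model outputs along the target output. We instead decompose the target output along the current model output, which directly gives a bound that is linear in the step.

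Rotating in the plane of two states is a classical device. It is the one-dimensional case of the direct rotation between subspaces studied by Davis and Kahan [4], and Brody and Hook [5] use it for time-optimal state transfer, starting from the same decomposition as ours. Brody, Gibbons, and Meier [6] bound the speed of a state by the Frobenius norm of its Hamiltonian, an infinitesimal relative of the estimates used here. The trapezoid estimate in Appendix A is one half of the Hermite–Hadamard inequality.

On the learning side, the loss for $|\Phi\rangle$ is the Hilbert–Schmidt cost of Khatri et al. [7]. Wang et al. [8] identify another drawback of highly entangled samples, which arises when few measurements are available. Their result concerns the risk, whereas Theorem 1 concerns the landscape seen during training.

## 7 Conclusion

The exponential gap in local improvement follows from two linear bounds on the overlap. These bounds also give the asymptotically optimal constant and extend to arbitrary Schmidt coefficients. Like the original theorem, they describe Frobenius balls in the full unitary group. A version for the parameter space of a particular circuit would also have to account for the rotations that the circuit can reach.

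## Appendix A: Loss Improvement

Both lemmas start from the same decomposition. In each, $L>0$ (in Lemma 1 because $R>0$), so we can write $L=\sin^2\gamma$ with $\gamma\in(0,\pi/2]$. Let $|u\rangle$ and $|v\rangle$ be the outputs of $U$ and $V$ on the sample. The phase of $U$ affects no overlap, so we may assume $\langle v|u\rangle=\cos\gamma$. Then
$$
|u\rangle=\cos\gamma\,|v\rangle+\sin\gamma\,|z\rangle \tag{3}
$$
for a unit vector $|z\rangle$ orthogonal to $|v\rangle$.

**Proof of Lemma 1.** The sample is separable, so $|u\rangle,|v\rangle,|z\rangle\in\mathcal H_X$. Let $T_\beta$ act as
$\left(\begin{smallmatrix}\cos\beta&-\sin\beta\\ \sin\beta&\cos\beta\end{smallmatrix}\right)$
on the orthonormal pair $|v\rangle,|z\rangle$ and as the identity on its orthogonal complement. Then
$$
\|T_\beta V-V\|_F^2=\|T_\beta-I\|_F^2=4(1-\cos\beta)\le2\beta^2,
\qquad
\langle u|T_\beta|v\rangle=\cos(\gamma-\beta). \tag{4}
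$$
Choose $\beta=R/\sqrt2$, so that $W=T_\beta V\in B(V,R)$. The hypothesis gives $R^2\le4(1-\cos\gamma)\le2\gamma^2$, and hence $\beta\le\gamma$. Since the sine is concave and nonnegative on $[0,\gamma]$, the gain in overlap is
$$
\cos(\gamma-\beta)-\cos\gamma=\int_{\gamma-\beta}^{\gamma}\sin x\,dx
\ \ge\ \frac\beta2\bigl(\sin(\gamma-\beta)+\sin\gamma\bigr)
\ \ge\ \frac\beta2\sin\gamma=R\sqrt{L/8}. \qquad\square
$$

**Proof of Lemma 2.** Choose the phase of $W$ so that $\|W-V\|_F\le R$, and let $|w\rangle=(W\otimes I)|\alpha\rangle$. By the Schmidt decomposition,
$$
\bigl\||w\rangle-|v\rangle\bigr\|^2=\sum_jc_j\bigl\|(W-V)|x_j\rangle\bigr\|^2\le c_{\max}R^2 .
$$
Equation (3), the relation $\langle z|v\rangle=0$, and the Cauchy–Schwarz inequality now give
$$
|\langle u|w\rangle|
\le\cos\gamma\,|\langle v|w\rangle|+\sin\gamma\,\bigl|\langle z|\bigl(|w\rangle-|v\rangle\bigr)\bigr|
\le\sqrt{1-L}+R\sqrt{L\,c_{\max}}. \qquad\square
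$$

**Proof of Theorem 1.** Put $a=\sqrt{1-L}$, $\delta=R\sqrt{L/8}>0$, and $q=\sqrt{8/d}$. Both initial overlaps equal $a$. The largest overlap in the respective ball is at least $a+\delta$ for $|\psi\rangle$ by Lemma 1, and at most $a+q\delta$ for $|\Phi\rangle$ by Lemma 2. By Equation (1),
$$
\frac{\Lambda_\Phi(U,V_\Phi,R)}{\Lambda_\psi(U,V_\psi,R)}
\le\frac{(a+q\delta)^2-a^2}{(a+\delta)^2-a^2}
=\frac{2a\,q+\delta\,q^2}{2a+\delta}
\le\max\{q,q^2\}. \qquad\square
$$

## Appendix B: Optimality and Distance to a Minimum

Both proofs use $A_{U,\Phi}(W)=|\operatorname{Tr}(U^\dagger W)|/d$, which follows by inserting the Schmidt decomposition of $|\Phi\rangle$.

**Proof of Proposition 1.** Let $U=I$, and let $Z$ be diagonal with $d/2$ entries $+1$ and $d/2$ entries $-1$. Then
$$
L_{U,\Phi}(e^{ixZ})=\sin^2x,\qquad \|e^{ixZ}-e^{iyZ}\|_F\le\sqrt d\,|x-y| .
$$
For $\gamma\in(0,\pi/2]$, take $V_\Phi=e^{i\gamma Z}$, let $V_\psi$ rotate $|\psi\rangle$ by $\gamma$ toward an orthogonal state, and set $R=\sqrt{4(1-\cos\gamma)}$. Both losses equal $\sin^2\gamma$, so $\Lambda_\psi\le\sin^2\gamma$. The ball $B(V_\Phi,R)$ contains $e^{i(\gamma-R/\sqrt d)Z}$. As $\gamma\to0$, we have $R/\gamma\to\sqrt2$, and therefore
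$$
\frac{\Lambda_\Phi}{\Lambda_\psi}\ge1-\frac{\sin^2(\gamma-R/\sqrt d)}{\sin^2\gamma}
\ \longrightarrow\ 1-\Bigl(1-\sqrt{2/d}\Bigr)^2=\sqrt{\frac8d}-\frac2d. \qquad\square
$$

**Proof of Proposition 2.** Expanding the Frobenius norm gives
$$
d_F'(U,W)^2=2d-2|\operatorname{Tr}(U^\dagger W)|=2d\,\bigl(1-A_{U,\Phi}(W)\bigr).
$$
Hence, the operators of zero loss for $|\Phi\rangle$ are the phase multiples of $U$. They also have zero loss for $|\psi\rangle$, so $D_\psi\le D_\Phi$. Moreover,
$$
D_\Phi^2=2d\bigl(1-\sqrt{1-L}\bigr)=\frac{2dL}{1+\sqrt{1-L}}\in[dL,\,2dL]. \tag{5}
$$
If $L_{U,\psi}(V)=0$, then $D_\psi=0$. Otherwise, write $L_{U,\psi}(V)=\sin^2\gamma$ and apply Equation (4) with $\beta=\gamma$ to get $D_\psi^2\le4(1-\cos\gamma)\le4$. Together with Equation (5), this proves the upper bound.

For the converse, let $U=I$ and
$$
V=\begin{pmatrix}0&-1\\1&0\end{pmatrix}\oplus e^{i\varphi}I_{d/2-1}\oplus e^{-i\varphi}I_{d/2-1}
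$$
in an orthonormal basis that starts with $|\psi\rangle$. The loss $L=1-(1-2/d)^2\cos^2\varphi$ takes every value in $[4/d,1]$ as $\varphi$ varies. The vector $V|\psi\rangle$ is orthogonal to $|\psi\rangle$, while an operator of zero loss for $|\psi\rangle$ maps $|\psi\rangle$ to a phase multiple of itself. Comparing first columns gives $D_\psi^2\ge2$, and Equation (5) yields $D_\psi/D_\Phi\ge1/\sqrt{dL}$. $\square$
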